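\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\dint}{\mathrm{d}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\boldsymbol{1}}

\begin{document}

\title{\textbf{\Large A Complementary Slackness Approach to Sequential Hypothesis Testing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noindent\textbf{Abstract:}
A theorem of Fau\ss{} and Zoubir states that, for Markovian observations, the shortest sequential test with prescribed error probabilities can be read off from the solution of a linear program. Their proof differentiates the optimal cost function and identifies the derivatives by means of integral equations. A shorter proof is given here that uses neither. The cost of any test is written as the value of the program plus the expected slack of the constraints along its path. A pathwise inequality and monotone convergence then show that the test without slack meets the error targets exactly. Three conditions that the original statement leaves implicit are made explicit, and examples show that it is false without any one of them.
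}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A proof that a sequential test is optimal under constraints on its error probabilities usually has two parts. In the first, a price is attached to each kind of error and the total cost of sampling and deciding is minimized. This step goes back to \citet{Wald1948}. It later became part of the theory of optimal stopping \citep{Chow1971} and was worked out for dependent observations by \citet{Novikov2009}. Its conclusion is conditional: a cost-minimizing test solves the constrained problem if its error probabilities happen to equal the targets.

The second part is to find prices for which they do. \citet[Theorem~4.2]{Fauss2015} obtained the prices and the test together from a single linear program. Their proof establishes uniform convergence of the value iteration and differentiability of its limit with respect to the prices. It then matches Fredholm equations for the derivatives with Fredholm equations for the error probabilities, and finally justifies relaxing the Bellman equation to an inequality. The extensions to joint detection and estimation \citep{Reinhard2018} and to minimax tests \citep{Fauss2020} likewise rest on derivatives, or generalized derivatives, of the cost function. The general theory of constrained stopping and control \citep{Kennedy1982,Altman1999} suggests another route, which passes through randomized rules and needs compactness and separation arguments.

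The purpose of this paper is to prove the theorem of Fau\ss{} and Zoubir without either set of tools. The three constraints of the program correspond to the three actions open to a test, and each action can be charged the slack of its constraint. If the slack is weighted heavily enough, no deviation from the test without slack pays off. This observation bounds both error probabilities and the expected run-length of that test in one step. The two problems are stated in Section~\ref{sec:problem}, three short lemmas are proved in Section~\ref{sec:properties}, and the theorem follows in Section~\ref{sec:equivalence}. Only elementary measure theory is used, and no result of the original paper is assumed.

The statement needs three provisos, all of which the original argument relies on as well. The test must not stop before the first observation, the likelihood ratios must be continuous \emph{given} the state of the process, and a mild tail condition must hold. Section~\ref{sec:examples} contains a counterexample for each. The part of the theorem that remains true without the first two provisos is stated in Section~\ref{sec:discussion} and proved in Appendix~\ref{apd:ties}. The main proof does not depend on this supplement.

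Regarding notation, $\mathbb{R}_+=(0,\infty)$, and inequalities between vectors hold in every component. Expectations $\Ex$ and the phrase ``almost surely'' refer to the measure $P$ under which the run-length is minimized.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sequential Tests and the Associated Linear Program}
\label{sec:problem}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The setting and most of the notation are those of \citet{Fauss2015}. A sequence $(X_n)_{n\geq1}$ is observed, $\mathcal{F}_n=\sigma(X_1,\ldots,X_n)$, and the hypothesis $\mathcal{H}_i$, $i=0,1$, states that the sequence has distribution $P_i$. The run-length is measured under a third distribution $P$, which may coincide with $P_0$ or $P_1$.

\subsection{Assumptions}

\begin{enumerate}
\item There are statistics $\Theta_n=\xi(X_n,\Theta_{n-1})$ with values in a Borel space $E_\theta$, where $\xi$ is measurable and $\Theta_0=\theta_0$ is deterministic. Under each of $P$, $P_0$ and $P_1$, the conditional distribution of $X_{n+1}$ given $\mathcal{F}_n$ is a function of $\Theta_n$ that does not depend on $n$.

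\item These conditional distributions have densities $f_\theta$, $f_{0,\theta}$ and $f_{1,\theta}$ with respect to a measure $\mu$. The densities are jointly measurable in $(\theta,x)$ and vanish on the same set, so that the likelihood ratios
\begin{equation*}
z_i^n=\prod_{j=1}^n\frac{f_{i,\Theta_{j-1}}(X_j)}{f_{\Theta_{j-1}}(X_j)},\quad i=0,1,
\end{equation*}
take values in $\mathbb{R}_+$ and $z_i^n$ is the density of $P_i$ with respect to $P$ on $\mathcal{F}_n$.

\item For every $n\geq1$, the conditional distribution of $z^n=(z_0^n,z_1^n)$ given $\Theta_n$ has a Lebesgue density. In the case $P=P_i$, where $f_\theta=f_{i,\theta}$ and $z_i^n=1$, it is required instead that the conditional distribution of $z_{1-i}^n$ given $\Theta_n$ has no atoms.

\item The sequence $\min\{z_0^n,z_1^n\}$, $n\geq0$, is uniformly integrable under $P$.
\end{enumerate}

The conditioning on $\Theta_n$ is not written out in the original Assumption~3, but it is needed in the proof of Lemma~3.3 of that paper, where $z$ varies while $\theta$ is held fixed. Assumption~4 is a form of the truncatability condition of \citet{Novikov2009}. It is automatic if $P=P_0$ or $P=P_1$. It also holds if
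\begin{equation*}
\kappa:=\inf_n\Ex[\min\{z_0^n,z_1^n\}]=0,
\end{equation*}
because these expectations decrease in $n$ by Jensen's inequality. The $n$th of them is the sum of the error probabilities of the likelihood ratio test with $n$ samples and threshold one, so $\kappa=0$ just means that the hypotheses can be told apart. The linear program cannot have a solution for all error targets, as asserted in the original paper, unless $\kappa=0$; see Section~\ref{sec:ex_tail}.

Under $P$, the sequence $Y_n=(z^n,\Theta_n)$ is a Markov chain on $E=\mathbb{R}_+^2\times E_\theta$ that starts at $y_0=(1,1,\theta_0)$. Its transition kernel $H_{z,\theta}$ acts on measurable functions $\rho\geq0$ by
\begin{equation*}
H\rho(z,\theta):=\int\rho\,\dint H_{z,\theta}
=\int\rho\left(z_0\frac{f_{0,\theta}(x)}{f_\theta(x)},\,z_1\frac{f_{1,\theta}(x)}{f_\theta(x)},\,\xi(x,\theta)\right)f_\theta(x)\,\dint\mu(x).
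\end{equation*}

\subsection{The Constrained Problem}

A test $\pi=(\psi,\phi)$ consists of $\mathcal{F}_n$-measurable variables $\psi_n,\phi_n\in\{0,1\}$. It stops at $\tau=\inf\{n\geq0:\psi_n=1\}$ and decides for $\mathcal{H}_{\phi_\tau}$. Its error probabilities are $\alpha_i=P_i[\tau<\infty,\,\phi_\tau=1-i]$. For targets $\gamma\in(0,1)^2$, the problem is
\begin{equation}\label{eq:primal}
\min_\pi\;\Ex[\tau]\quad\text{s.t.}\quad\alpha_0\leq\gamma_0,\quad\alpha_1\leq\gamma_1.
\end{equation}
A test that stops at time zero has an error probability of one and is never admissible in \eqref{eq:primal}.

As long as it is running, a test takes one of three \emph{actions}: it rejects $\mathcal{H}_0$ (action~$0$), rejects $\mathcal{H}_1$ (action~$1$), or continues (action~$2$). Let $q_{k,n}$ be the indicator of the event that $\tau\geq n$ and action $k$ is taken at time $n$. Then
\begin{equation}\label{eq:flow}
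q_{0,n}+q_{1,n}+q_{2,n}=q_{2,n-1},\qquad q_{2,-1}:=1.
\end{equation}
With the convention $z_2^n=1$, put
\begin{equation*}
R_k(\pi)=\sum_{n\geq0}q_{k,n}z_k^n\quad\text{and}\quad r_k(\pi)=\Ex[R_k(\pi)],\qquad k=0,1,2.
\end{equation*}
A change of measure in each term gives $r(\pi)=(\alpha_0,\alpha_1,\Ex[\tau])$.

\subsection{The Linear Program}

For $\lambda\in\mathbb{R}_+^2$ let $g_\lambda(z)=\min\{\lambda_0z_0,\lambda_1z_1\}$. The program of Fau\ss{} and Zoubir is
\begin{equation}\label{eq:lp}
\max_{\lambda>0,\,\rho\geq0}\;\rho(y_0)-\lambda_0\gamma_0-\lambda_1\gamma_1
\quad\text{s.t.}\quad\rho\leq\min\{\lambda_0z_0,\;\lambda_1z_1,\;1+H\rho\}\ \text{ on }E,
\end{equation}
where $\rho$ is measurable. Integrability need not be imposed, since $H\rho\leq Hg_\lambda\leq\lambda_0z_0$. Every feasible pair defines a test $\pi(\lambda,\rho)$ by
\begin{equation}\label{eq:rule}
\psi_n=\ind_{\{g_\lambda(z^n)=\rho(z^n,\Theta_n)\}},\qquad\phi_n=\ind_{\{\lambda_0z_0^n\leq\lambda_1z_1^n\}}.
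\end{equation}
The pair is called \emph{nontrivial} if this test takes at least one observation, that is, if $\rho(y_0)<\min\{\lambda_0,\lambda_1\}$. Trivial tests are also set aside by \citet[end of Section~3]{Fauss2015}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Properties of the Feasible Pairs}
\label{sec:properties}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Given a feasible pair $(\lambda,\rho)$, the \emph{slacks} of the three actions are the nonnegative functions
\begin{equation*}
s_0=\lambda_0z_0-\rho,\qquad s_1=\lambda_1z_1-\rho,\qquad s_2=1+H\rho-\rho.
\end{equation*}
An action is \emph{tight} at a state if its slack vanishes there. The total slack of a test is the random variable
\begin{equation*}
\Delta(\pi)=\sum_{n\geq0}\sum_{k=0}^2q_{k,n}\,s_k(Y_n).
\end{equation*}
The first lemma is the usual verification argument of dynamic programming, written as an identity.

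\begin{lemma}\label{lm:slack}
For every feasible pair $(\lambda,\rho)$ and every test $\pi$,
\begin{equation*}
\lambda_0\alpha_0+\lambda_1\alpha_1+\Ex[\tau]=\rho(y_0)+\Ex[\Delta(\pi)].
\end{equation*}
\end{lemma}

\begin{proof}
Let $u_n=\Ex[q_{2,n-1}\,\rho(Y_n)]$, so that $u_0=\rho(y_0)$ and $0\leq u_n\leq\lambda_0$. The Markov property gives $u_{n+1}=\Ex[q_{2,n}\,H\rho(Y_n)]$. Hence, by \eqref{eq:flow},
\begin{equation*}
\Ex\big[\lambda_0q_{0,n}z_0^n+\lambda_1q_{1,n}z_1^n+q_{2,n}\big]=u_n-u_{n+1}+\Ex\Big[\sum_kq_{k,n}\,s_k(Y_n)\Big].
\end{equation*}
Now sum over $n$. If $\Ex[\tau]=\infty$, both sides of the claim are infinite because $u_n$ is bounded. Otherwise $\Ex[q_{2,n-1}]\to0$, and Assumption~4 yields
\begin{equation*}
u_n\leq\max\{\lambda_0,\lambda_1\}\,\Ex\big[q_{2,n-1}\min\{z_0^n,z_1^n\}\big]\to0.\qedhere
\end{equation*}
\end{proof}

The second lemma is the classical value iteration. Pointwise convergence is all that is needed.

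\begin{lemma}\label{lm:largest}
For every $\lambda>0$ there is a largest function $\rho_\lambda$ such that $(\lambda,\rho_\lambda)$ is feasible. It is concave in $z$ and satisfies $\rho_\lambda=\min\{g_\lambda,1+H\rho_\lambda\}$.
\end{lemma}

\begin{proof}
The map $T\rho=\min\{g_\lambda,1+H\rho\}$ is monotone and preserves concavity in $z$. Since $Tg_\lambda\leq g_\lambda$, the functions $T^ng_\lambda$ decrease to a limit $\rho_\lambda\geq0$ that is concave in $z$. By dominated convergence, $\rho_\lambda=T\rho_\lambda$. If $(\lambda,\rho)$ is feasible, then $\rho\leq T^n\rho\leq T^ng_\lambda$ for all $n$, so $\rho\leq\rho_\lambda$.
\end{proof}

The test $\pi_\lambda:=\pi(\lambda,\rho_\lambda)$ therefore takes only actions that are tight for $(\lambda,\rho_\lambda)$. By Lemma~\ref{lm:slack},
\begin{equation}\label{eq:greedy}
(\lambda_0,\lambda_1,1)\cdot r(\pi_\lambda)=\rho_\lambda(y_0).
\end{equation}
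In particular, $\pi_\lambda$ stops almost surely.

The last lemma is the only place where Assumption~3 enters. The idea of scaling $z$ along a ray is taken from \citet[Lemma~3.3]{Fauss2015}.

\begin{lemma}\label{lm:ties}
Let $\lambda>0$ and $n\geq1$. Almost surely, only one action is tight for $(\lambda,\rho_\lambda)$ at $Y_n$.
\end{lemma}

\begin{proof}
Fix $\theta$ and let $d(z)=1+H\rho_\lambda(z,\theta)$. If two actions are tight, then two of the numbers $\lambda_0z_0$, $\lambda_1z_1$ and $d(z)$ coincide. A nonnegative concave function $h$ on $\mathbb{R}_+$ is nondecreasing, and $h(t)/t$ is nonincreasing. Hence $d(tz)/t$ is strictly decreasing in $t$, and each set $\{d(z)=\lambda_iz_i\}$ meets every ray from the origin at most once. These two sets and the ray $\{\lambda_0z_0=\lambda_1z_1\}$ are Lebesgue null, so the claim follows from Assumption~3.

If $P=P_0$, it suffices to show that only finitely many points $z=(1,t)$ give a coincidence. As before, $d(1,t)/t$ is strictly decreasing, so $\lambda_1t$ equals each of $d(1,t)$ and $\lambda_0$ at most once. The concave nondecreasing function $d(1,t)$ takes the value $\lambda_0$ at most once, provided that its limit exceeds $\lambda_0$. To see that it does, let $m=\inf_\theta\lim_{t\to\infty}\rho_\lambda(1,t,\theta)\leq\lambda_0$. By monotone convergence, $\lim_{t\to\infty}d(1,t)\geq1+m$ for every $\theta$. Lemma~\ref{lm:largest} then gives $m\geq\min\{\lambda_0,1+m\}$, which forces $m=\lambda_0$. The case $P=P_1$ is symmetric.
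\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Equivalence of the Two Problems}
\label{sec:equivalence}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The theorem of Fau\ss{} and Zoubir can now be proved.

\begin{theorem}\label{th:main}
Under Assumptions 1--4, let $(\lambda^*,\rho^*)$ be a nontrivial solution of \eqref{eq:lp}. Then the test
\begin{equation*}
\psi_n^*=\ind_{\{g_{\lambda^*}(z^n)=\rho^*(z^n,\Theta_n)\}},\qquad\phi_n^*=\ind_{\{\lambda_0^*z_0^n\leq\lambda_1^*z_1^n\}}
\end{equation*}
solves \eqref{eq:primal}. Its error probabilities are exactly $\gamma_0$ and $\gamma_1$, and its expected run-length is
\begin{equation*}
v:=\rho^*(1,1,\theta_0)-\lambda_0^*\gamma_0-\lambda_1^*\gamma_1.
\end{equation*}
Every solution of \eqref{eq:primal} almost surely has the same stopping time and makes the same decision.
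\end{theorem}

\begin{proof}
Put $b=(\gamma_0,\gamma_1,v)$ and $w^*=(\lambda_0^*,\lambda_1^*,1)$. The objective of \eqref{eq:lp} is at most $v$ at every pair $(\lambda,\rho_\lambda)$. Taking $\lambda=(w_0,w_1)/w_2$ in \eqref{eq:greedy} therefore shows that
\begin{equation}\label{eq:every_w}
\text{for every }w\in\mathbb{R}_+^3\text{ there is a test }\pi\text{ with }w\cdot(r(\pi)-b)\leq0.
\end{equation}
Since $\rho^*\leq\rho_{\lambda^*}$ and $\rho^*$ is optimal, the two functions agree at $y_0$. Whichever of them is used to define the slacks, Lemma~\ref{lm:slack} reads
\begin{equation}\label{eq:every_test}
w^*\cdot(r(\pi)-b)=\Ex[\Delta(\pi)]\quad\text{for every test }\pi.
\end{equation}
Until the last paragraph, the slacks are those of $(\lambda^*,\rho_{\lambda^*})$.

Let $\pi^*=\pi_{\lambda^*}$, with stopping time $\tau^*$ and indicators $q^*_{k,n}$. Let
\begin{equation*}
\varepsilon=\min\{s_k(Y_n)\,:\,0\leq n\leq\tau^*,\ q_{k,n}^*=0\}
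\end{equation*}
be the smallest slack of an action that $\pi^*$ passes over. Almost surely this is a minimum of finitely many positive numbers, by nontriviality for $n=0$ and by Lemma~\ref{lm:ties} for $n\geq1$. Thus $\varepsilon>0$. On a given path, an arbitrary test $\pi$ either takes the same actions as $\pi^*$, or incurs a slack of at least $\varepsilon$ at the first time it differs. Consequently, for every $t>0$ and $k=0,1,2$,
\begin{equation}\label{eq:key}
R_k(\pi)+t\Delta(\pi)\;\geq\;\min\{R_k(\pi^*),\,t\varepsilon\}.
\end{equation}
Choose $\pi$ according to \eqref{eq:every_w} with $w=tw^*+e_k$, where $e_k$ is the $k$th unit vector. By \eqref{eq:every_test} and \eqref{eq:key},
\begin{equation*}
b_k\;\geq\;\Ex\big[R_k(\pi)+t\Delta(\pi)\big]\;\geq\;\Ex\big[\min\{R_k(\pi^*),\,t\varepsilon\}\big].
\end{equation*}
As $t\to\infty$, the right-hand side increases to $r_k(\pi^*)$. Hence $r(\pi^*)\leq b$. Since $\Delta(\pi^*)=0$ and $w^*>0$, it follows from \eqref{eq:every_test} that $r(\pi^*)=b$.

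Any test $\pi$ that satisfies the constraints in \eqref{eq:primal} has $\Ex[\tau]-v\geq\Ex[\Delta(\pi)]\geq0$, again by \eqref{eq:every_test}. So $\pi^*$ is optimal. If $\pi$ is optimal too, then almost surely $\Delta(\pi)=0<\varepsilon$, and $\pi$ takes the same actions as $\pi^*$.

It remains to identify $\pi^*$ with the test in the statement. By \eqref{eq:every_test} for $\rho^*$, the actions of $\pi^*$ are almost surely tight for $(\lambda^*,\rho^*)$ as well, so that $\rho^*=g_{\lambda^*}$ at time $\tau^*$. At all earlier times, $\rho^*\leq\rho_{\lambda^*}<g_{\lambda^*}$. The two tests thus stop together, and they have the same decision rule.
\end{proof}

Solutions of \eqref{eq:lp} exist under the usual condition of strict feasibility, which holds for every $\gamma$ if $\kappa=0$.

\begin{lemma}\label{lm:existence}
If $\gamma_0+\gamma_1<1$ and some test with $\Ex[\tau]<\infty$ has $\alpha_0<\gamma_0$ and $\alpha_1<\gamma_1$, then \eqref{eq:lp} has a solution.
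\end{lemma}

\begin{proof}
For $\lambda\in[0,\infty)^2$, let $L(\lambda)$ be the infimum of $\Ex[\tau]+\lambda\cdot(\alpha-\gamma)$ over all tests with $\Ex[\tau]<\infty$. This function is upper semicontinuous and, by hypothesis, tends to $-\infty$ as $|\lambda|\to\infty$. It therefore has a maximizer $\lambda^*$. For $\lambda>0$, Lemma~\ref{lm:slack} and \eqref{eq:greedy} give $L(\lambda)=\rho_\lambda(y_0)-\lambda\cdot\gamma$, and in particular $L(1,1)=1-\gamma_0-\gamma_1>0$. If $\lambda_i=0$, rejecting $\mathcal{H}_i$ at once shows that $L(\lambda)\leq0$. Hence $\lambda^*>0$, and $(\lambda^*,\rho_{\lambda^*})$ solves \eqref{eq:lp} by Lemma~\ref{lm:largest}.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

Inequality \eqref{eq:key} does the work of the two derivative theorems and the stationarity argument of \citet[Theorems 3.1, 3.2 and 4.1]{Fauss2015}. It suffices because the run-length is treated in the same way as the error probabilities. Only an upper bound is then needed for each of the three quantities, and \eqref{eq:every_test} turns the three bounds into equalities. Nothing has to be known about how $\rho_\lambda$ or $\pi_\lambda$ depends on $\lambda$, and uniqueness for the Bellman equation is not used. Perturbing the prices is an old idea. It underlies the theorem of \citet{Danskin1967} and the characterization of unique solutions of finite linear programs by \citet{Mangasarian1979}. What appears to be new is its pathwise use in \eqref{eq:key}.

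Nontriviality and Assumption~3 serve only to exclude ties between actions. When ties occur, they may have to be broken differently than in \eqref{eq:rule}, but the value of the program keeps its meaning. To state this, call any adapted family $q_{k,n}\geq0$ that satisfies \eqref{eq:flow} a \emph{randomized test}. If still running at time $n$, such a test takes action $k$ with probability $q_{k,n}/q_{2,n-1}$. The formula for $r$ and the proof of Lemma~\ref{lm:slack} apply unchanged.

\begin{theorem}\label{th:ties}
Under Assumptions 1, 2 and 4, let $(\lambda^*,\rho^*)$ be any solution of \eqref{eq:lp}, with value $v$.
\begin{enumerate}
\item[(a)] Over randomized tests, the minimum in \eqref{eq:primal} is attained and equals $v$. Every minimizer has $\alpha=\gamma$ and almost surely takes only actions that are tight for both $(\lambda^*,\rho^*)$ and $(\lambda^*,\rho_{\lambda^*})$.
\item[(b)] If the solution is nontrivial and the distribution of $X_1$ has no atoms, then some minimizer is not randomized.
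\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{apd:ties}.

Part~(a) settles the case of a trivial solution. A minimizer stops only where $\rho^*=g_{\lambda^*}$. Under Assumption~3, Lemma~\ref{lm:ties} shows that at times $n\geq1$ it continues only where $\rho^*\leq\rho_{\lambda^*}<g_{\lambda^*}$, and that its decision is $\phi_n^*$. It therefore follows the formulas of Theorem~\ref{th:main} from the first observation on, and at most a random choice at time zero has to be added.

Part~(b) settles the case in which the likelihood ratios are continuous only unconditionally. The formulas for the run-length and the decision rule remain true. The formula for the stopping rule can fail only at states where stopping and continuing are both tight, and Section~\ref{sec:ex_ties} shows that it does fail in general. The i.i.d.\ and Markov chain examples of \citet{Fauss2015} satisfy Assumption~3. Their AR(1) example, in which $z^1$ is a function of $\Theta_1$, is covered by Theorem~\ref{th:ties}. Whether ties actually occur in it is not decided here.

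%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The three examples in this section show that none of the provisos can be removed from Theorem~\ref{th:main}. In the last two, $X_1=(U_0,U_1)$ is uniform on $(0,2)^2$ under $P$ and has density $u_i/4$ under $P_i$. Thus $z^1=X_1$ and $\Ex[\min\{U_0,U_1\}]=2/3$.

\subsection{A Trivial Solution}

Take any model and $\gamma=(1/2,1/2)$. The objective of \eqref{eq:lp} is at most $\min\{\lambda_0,\lambda_1\}-(\lambda_0+\lambda_1)/2\leq0$, with equality at $(\lambda,\rho_\lambda)$ for $\lambda=(1,1)$. So $v=0$, whereas every admissible test in \eqref{eq:primal} has $\tau\geq1$. Restricting $\gamma$ to $(0,1)^2$ therefore does not by itself exclude trivial solutions.

\subsection{Hypotheses That Cannot Be Told Apart}
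\label{sec:ex_tail}

In any model, the functions $H^ng_\lambda$ decrease by Jensen's inequality. Their limit satisfies $\rho=H\rho\leq g_\lambda$ and is therefore feasible. For $\lambda=(t,t)$ its objective value is $t(\kappa-\gamma_0-\gamma_1)$. Whenever Assumption~4 fails, $\kappa$ is positive and \eqref{eq:lp} is unbounded for all small $\gamma$.

The value of \eqref{eq:primal} can nevertheless be finite. Let $X_2,X_3,\ldots$ be independent of $X_1$ and of each other, with distribution $\mathcal{N}(0,1)$ under $P$ and $\mathcal{N}(1,1)$ under both hypotheses. With $\Theta_n=\min\{n,1\}$, Assumptions 1--3 hold and $\kappa=2/3$. Consider the test that rejects $\mathcal{H}_0$ as soon as $z_0^n\leq\gamma_0$ and never rejects $\mathcal{H}_1$. It has $\alpha_0\leq\gamma_0$ and $\alpha_1=0$. Its expected run-length is finite, because $z_0^1<2$ and from then on $\log z_0^n$ is a Gaussian random walk with negative drift.

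\subsection{Continuous Likelihood Ratios With Ties}
\label{sec:ex_ties}

Under $P$, let $X_2=(V_0,V_1)$ be an independent copy of $X_1$. For a function $a$ with values in $(0,1]$, chosen below, define $P_i$ on $\mathcal{F}_2$ by
\begin{equation*}
z_i^2=U_i\big(1+a(X_1)(V_i-1)\big).
\end{equation*}
Let all later observations be constant, and let $\Theta_n=(n,X_1)$ for $n\geq1$. Assumptions 1, 2 and 4 hold, and $z^n$ has a Lebesgue density for every $n\geq1$.

Take $\lambda=(6,6)$. Given $X_1=u$ and $a(u)=c$, the cost of continuing at time one is
\begin{equation*}
D(u,c)=1+6\,\Ex\Big[\min_i\,u_i\big(1+c(V_i-1)\big)\Big].
\end{equation*}
This function is continuous, and $D(u,0)=1+g_\lambda(u)$. The open set $B=\{u:D(u,1)<g_\lambda(u)\}$ contains $(1,1)$, so $p=P[X_1\in B]>0$. On $B$, let $a(u)$ be the smallest $c$ with $D(u,c)=g_\lambda(u)$, and elsewhere let $a(u)=1$. Then $\rho_\lambda(Y_n)=g_\lambda(z^n)$ for all $n\geq1$, and $\rho_\lambda(y_0)=5<6$.

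The test that takes a second observation exactly when $X_1\in B$, and decides as in \eqref{eq:rule}, has no slack. By Lemma~\ref{lm:slack} and symmetry, both of its error probabilities equal $(4-p)/12$. Choose these as the targets. By Lemma~\ref{lm:slack} again, the objective of \eqref{eq:lp} never exceeds the expected run-length $1+p$ of this test, and $(\lambda,\rho_\lambda)$ attains this bound. So $(\lambda,\rho_\lambda)$ is a nontrivial solution. Yet the test \eqref{eq:rule} always stops at time one and has $\alpha_0=\alpha_1=1/3$, which violates both constraints.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proof of Theorem \ref{th:ties}}
\label{apd:ties}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The techniques in this appendix are standard. Compactness of randomized stopping rules is due to \citet{Baxter1977}; see \citet{Fauss2026} for a recent use in sequential testing. The elimination of randomization goes back to \citet{Dvoretzky1951}, and the extreme point argument to \citet{Lindenstrauss1966}. Define $b$ and $w^*$ as before. Statements \eqref{eq:every_w} and \eqref{eq:every_test} used neither Assumption~3 nor nontriviality, and \eqref{eq:every_test} holds for randomized tests as well.

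For part~(a), note that the randomized tests form a closed, bounded and convex subset $\mathcal{Q}$ of the Hilbert space with norm $\|q\|^2=\sum_{k,n}2^{-n}\Ex[q_{k,n}^2]$. Such a set is weakly compact. Each $r_k$ is affine on $\mathcal{Q}$. It is also weakly lower semicontinuous, being the supremum over $N$ of the continuous linear functionals $\sum_{n\leq N}\Ex[q_{k,n}\min\{z_k^n,N\}]$. The nonempty set
\begin{equation*}
K=\{x\in\mathbb{R}^3:x\geq r(q)\text{ for some }q\in\mathcal{Q}\}
\end{equation*}
is therefore convex and closed. If $b\notin K$, there is a vector $w$ with $w\cdot b<\inf_{x\in K}w\cdot x$. Necessarily $w\geq0$. Since $K\subset[0,\infty)^3$, the inequality persists when a small positive number is added to each component of $w$. This contradicts \eqref{eq:every_w}. Hence $\mathcal{Q}^*=\{q\in\mathcal{Q}:r(q)\leq b\}$ is nonempty. By \eqref{eq:every_test}, every admissible randomized test has $\Ex[\tau]\geq v$, and every element of $\mathcal{Q}^*$ has $r=b$ and no slack for either pair.

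For part~(b), note that $\mathcal{Q}^*$ is convex and weakly compact, so it has an extreme point $q$ by the Krein--Milman theorem. Nontriviality gives $q_{2,0}=1$. Suppose that $q$ is not $\{0,1\}$-valued. By \eqref{eq:flow}, there are $n\geq1$, actions $k\neq l$ and $\delta>0$ such that the event $\{q_{k,n}\geq\delta,\ q_{l,n}\geq\delta\}$ has positive probability. As the distribution of $X_1$ has no atoms, this event splits into four events in $\mathcal{F}_n$ of positive probability.

Let $h$ be constant on each of these four events and zero elsewhere, with $|h|\leq\delta$. Define $q^h\in\mathcal{Q}$ by adding $h$ to $q_{k,n}$ and subtracting it from $q_{l,n}$. Wherever this changes $q_{2,n}$, rescale all later entries in the same proportion. The difference $q^h-q$ is linear in $h$ and bounded in absolute value by $q$. So $r(q^h)-r(q)\in\mathbb{R}^3$ depends linearly on the four values of $h$, and it vanishes for some $h\neq0$. Then $q$ is the midpoint of the distinct elements $q^h$ and $q^{-h}$ of $\mathcal{Q}^*$, which is a contradiction. \qed

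%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
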